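\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\spa{span}
\DeclareMathOperator\Supp{supp}
\newcommand{\uu}{\mathbf u}
\newcommand{\ee}{\mathbf e}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathit{Id}}

\begin{document}

\title{Copositive matrices with circulant zero support set:\\ short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $u^1,\dots,u^n$, $n\geq5$, be nonnegative vectors whose supports are the complements of the edges of the $n$-cycle. Hildebrand described the face of the copositive cone defined by these zeros by a linear matrix inequality, and divided its exceptional elements into two types, with minimal and with non-minimal circulant zero support set. We derive both theorems by elementary linear algebra from one inequality, which holds on the coordinate hyperplanes. No matrix completion, Floquet multipliers, or earlier results on copositive matrices are needed. The argument also settles two questions left open by Hildebrand. For odd $n$ every exceptional element of the face is extremal. For a matrix of the non-minimal type the minimal zeros are the columns of its inverse, up to scaling, and their supports are the cyclic intervals of length $n-3$.
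\end{abstract}

\section{Introduction}

A matrix $A$ in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices is \emph{copositive} if its quadratic form is nonnegative on $\R^n_+$. The cone $\mathcal C^n$ of these matrices contains the positive semi-definite cone $\mathcal S^n_+$ and the cone $\mathcal N^n$ of symmetric matrices with nonnegative entries. The elements of $\mathcal C^n\setminus(\mathcal S^n_++\mathcal N^n)$ are called \emph{exceptional}. There are none for $n\leq4$ \cite{Diananda}. A matrix is \emph{extremal} if it generates an extreme ray of $\mathcal C^n$.

A \emph{zero} of $A\in\mathcal C^n$ is a vector $x\in\R^n_+\setminus\{0\}$ with $x^TAx=0$. It is \emph{minimal} if its support $\Supp x=\{i\mid x_i\neq0\}$ does not strictly contain the support of another zero. The exceptional extremal matrices of order 5 are, up to scaling and permutation, the Horn matrix \cite{HallNewman} and the Hildebrand matrices \cite{H12}. Each of them has five zeros supported on the complements of the edges of a 5-cycle.

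In \cite{H} Hildebrand studied this configuration for all $n\geq5$. Let $\uu=\{u^1,\dots,u^n\}\subset\R^n_+$, where $u^j$ vanishes exactly at the positions $j$ and $j+1$ modulo $n$, and consider the faces
\[
F_\uu=\{A\in\mathcal C^n\mid (u^j)^TAu^j=0\ \ \forall\, j\},\qquad P_\uu=F_\uu\cap\mathcal S^n_+
\]
of $\mathcal C^n$ and $\mathcal S^n_+$. His main result, the description of these faces, has two parts. The first is a semi-definite representation in terms of a periodic linear recurrence \cite[Theorem 4.8]{H}. Its proof relies on the existence of positive semi-definite completions \cite{GJSW} and on a result of Baumert about zeros with $n-1$ positive entries \cite{Baumert}. The second is a structure theorem for the exceptional matrices in $F_\uu$ \cite[Theorem 5.12]{H}. It is deduced from the first by locating the eigenvalues of the monodromy of the recurrence and by following the rank to the boundary of the face, separately for each maximal rank and each parity of $n$. Matrices from \cite{H} have recently been used in \cite{KT}, but we know of no other proof of either theorem.

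In this note we prove both parts in full. The common source is Lemma \ref{lem:key}, which says that $x^TAx\geq2\delta_jx_{j-1}x_{j+1}$ on the hyperplane $x_j=0$, with an explicit coefficient $\delta_j$. It characterizes $F_\uu$ directly (Theorem \ref{thm:cop}), and the semi-definite representation is this characterization in other coordinates (Theorem \ref{thm:sdp}). For exceptional $A$ the same inequality shows that $A$ is invertible. The zeros of $A$ can then be read off from the $2\times2$ diagonal blocks of $A^{-1}$. A further application shows that the vector $(\delta_1,\dots,\delta_n)$ has a fixed direction on the whole face. Together these facts give the structure theorem (Theorem \ref{thm:structure}).

Our version of the structure theorem is stronger in two respects. For odd $n$ it gives extremality without the hypothesis, made in \cite{H}, that $-1$ is not an eigenvalue of the monodromy. For the non-minimal type it determines the minimal zeros. In Sections \ref{sec:manifolds} and \ref{sec:examples}, which are not needed for the main theorems, we recover the submanifolds and the explicit examples of \cite{H}.

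The setting and the statements we reprove are Hildebrand's. Some short steps of his proofs are kept, and we point them out where they occur. References inside the following sections only give credit. No proof depends on them.

\subsection{Further notations}

Throughout, $n\geq5$. The indices of vectors in $\R^n$, of matrices in $\mathcal S^n$, and of the $u^j$ are read modulo $n$. We put
\[
I_j=\{1,\dots,n\}\setminus\{j,j+1\},\qquad I'_j=\{1,\dots,n\}\setminus\{j-1,j,j+1\},
\]
so that $\Supp u^j=I_j$. In \cite{H} these objects carry the label $j+2$. We write $A_I$ for the principal submatrix of $A$ and $x_I$ for the subvector of $x$ on an index set $I$, and $A\succeq0$ if $A$ is positive semi-definite.

\begin{definition}[\cite{H}]
An exceptional matrix $A\in F_\uu$ has \emph{minimal circulant zero support set} if its only zeros are the positive multiples of $u^1,\dots,u^n$. Otherwise it has \emph{non-minimal circulant zero support set}. For brevity we speak of the \emph{minimal} and the \emph{non-minimal type}.
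\end{definition}

\section{Copositivity and the coordinate hyperplanes}

In this section we characterize the elements of $F_\uu$. Let $\mathcal A_\uu$ be the space of matrices $A\in\mathcal S^n$ such that $Au^j$ vanishes on $I_j$ for every $j$. For $A\in\mathcal A_\uu$ denote the two remaining entries of $Au^j$ by $\alpha_j$ and $\beta_j$, so that
\begin{equation}\label{two_term}
x^TAu^j=\alpha_jx_j+\beta_jx_{j+1}\qquad\forall\,x\in\R^n.
\end{equation}
In particular $(u^j)^TAu^j=0$. The product $(u^{j-1})^TAu^j$ can be computed from \eqref{two_term} in two ways, which allows us to define
\begin{equation}\label{delta}
\delta_j=\frac{(u^{j-1})^TAu^j}{u^{j-1}_{j+1}\,u^j_{j-1}}=\frac{\beta_j}{u^j_{j-1}}=\frac{\alpha_{j-1}}{u^{j-1}_{j+1}}.
\end{equation}
All denominators are positive. The number $\delta_j$ depends linearly on $A$, and we write $\delta_j(A)$ when the matrix has to be specified.

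\begin{lemma}\label{lem:key}
Let $A\in\mathcal A_\uu$ and $A_{I_{j-1}}\succeq0$. Then every $x\in\R^n$ with $x_j=0$ satisfies $x^TAx\geq2\delta_jx_{j-1}x_{j+1}$.
\end{lemma}

\begin{proof}
Put $t=x_{j-1}/u^j_{j-1}$. The vector $y=x-tu^j$ is supported in $I_{j-1}$, and hence $0\leq y^TAy=x^TAx-2t\beta_jx_{j+1}=x^TAx-2\delta_jx_{j-1}x_{j+1}$.
\end{proof}

The lemma makes explicit a decomposition which is obtained by matrix completion in \cite[Lemma A.1]{H}. It leads to the following form of \cite[Theorem 2.9]{H}.

\begin{theorem}\label{thm:cop}
A matrix $A\in\mathcal S^n$ belongs to $F_\uu$ if and only if $A\in\mathcal A_\uu$ and $A_{I_j}\succeq0$, $\delta_j\geq0$ for all $j$. In this case either all $\delta_j$ vanish and $A\succeq0$, or all $\delta_j$ are positive and $A$ is exceptional.
\end{theorem}

\begin{proof}
If $A\in F_\uu$, then $u^j$ minimizes $x^TAx$ over $\R^n_+$, and its entries in $I_j$ can be varied in both directions. The first and second order optimality conditions say that $Au^j$ is nonnegative and vanishes on $I_j$, and that $A_{I_j}\succeq0$. So the conditions are necessary.

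Assume now that they hold. Given $x\in\R^n$, let $t=\min_{i\in I_1}x_i/u^1_i$ be attained at $i=j$, and put $y=x-tu^1$. Then $y_j=0$, and Lemma \ref{lem:key} yields
\[
x^TAx=y^TAy+2t\,y^TAu^1\geq2\delta_jy_{j-1}y_{j+1}+2t(\alpha_1y_1+\beta_1y_2).
\]
For $x\geq0$ we have $t\geq0$ and $y\geq0$, so the right-hand side is nonnegative. Hence $A\in F_\uu$. If $\delta_1=\dots=\delta_n=0$, then the right-hand side is zero for every $x$, and $A\succeq0$.

Suppose that $\delta_j=0$ for one index $j$, and let $k\in\{j+2,j+3\}$. Since $n\geq5$, the numbers $a=u^k_j$ and $b=u^{k-1}_j$ are positive. Lemma \ref{lem:key}, applied to $x=au^{k-1}-bu^k$, gives $-2ab\,(u^{k-1})^TAu^k\geq0$, whence $\delta_k=0$. Steps of length 2 and 3 reach every index, so $\delta_1=\dots=\delta_n=0$.

Finally, let all $\delta_j$ be positive. Then the zero $u^1$ is not in the kernel of $A$, so $A\not\succeq0$. If $A=P+N$ with $P\in\mathcal S^n_+$ and $N\in\mathcal N^n$, then $(u^j)^TNu^j=0$ and hence $N_{I_j}=0$ for all $j$. As noted in \cite{H}, any two indices lie in a common set $I_j$, because each index is missing from only two of these sets. Thus $N=0$ and $A\succeq0$, a contradiction.
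\end{proof}

\section{The faces in terms of a periodic linear system}

In this section we rewrite Theorem \ref{thm:cop} as a linear matrix inequality of size $d=n-3$. We first recall the objects in which it is stated in \cite{H}.

For $t\in\mathbb Z$ let $J_t=\{t+2,\dots,t+n-1\}\subset\mathbb Z$. This interval has $d+1$ elements and reduces to $I_t$ modulo $n$. Let $\mathcal L_\uu$ be the space of real sequences $(x_s)_{s\in\mathbb Z}$, not necessarily periodic, which solve the system
\[
\sum_{s\in J_t}u^t_sx_s=0,\qquad t\in\mathbb Z.
\]
No coefficient vanishes, so any $d$ consecutive values can be prescribed freely and determine the solution. In particular, it makes no difference that \cite{H} uses only positive times. Define $\ee_t\in\mathcal L_\uu^*$ by $\ee_t(x)=x_t$. Any $d$ consecutive functionals $\ee_t$ form a basis of $\mathcal L_\uu^*$. The \emph{monodromy} $\mathfrak M$ is the shift $(x_s)\mapsto(x_{s+n})$ on $\mathcal L_\uu$, and its adjoint acts by $\mathfrak M^*\ee_t=\ee_{t+n}$.

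For a symmetric bilinear form $B$ on $\mathcal L_\uu^*$ we abbreviate $B_{ts}=B(\ee_t,\ee_s)$. These indices are not reduced modulo $n$. By definition of $\mathcal L_\uu$ we have
\begin{equation}\label{rows}
\sum_{s\in J_t}B_{rs}u^t_s=0\qquad\forall\,r,t\in\mathbb Z.
\end{equation}
For $A\in\mathcal A_\uu$ let $\Lambda(A)$ be the form $B$ with $B_{ts}=A_{ts}$ for $t,s=1,\dots,d$.

\begin{lemma}\label{lem:band}
Let $A\in\mathcal S^n$, and let $B$ be a symmetric bilinear form on $\mathcal L_\uu^*$. Then $A\in\mathcal A_\uu$ and $B=\Lambda(A)$ if and only if
\begin{equation}\label{band}
B_{ts}=A_{ts}\qquad\text{whenever }|t-s|\leq d.
\end{equation}
In this case $B_{t,t+2}-B_{t+n,t+2}=\delta_{t+1}(A)$ for all $t$.
\end{lemma}

\begin{proof}
Put $D_{ts}=A_{ts}-B_{ts}$ for $t,s\in\mathbb Z$. Condition \eqref{band} says that all blocks $D_{J_t}$ vanish. If it holds, then $A\in\mathcal A_\uu$ by \eqref{rows}, and clearly $B=\Lambda(A)$.

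For the converse we argue as in \cite[Lemma 4.1]{H}. The symmetric block $D_{J_t}$ annihilates the positive vector $(u^t_s)_{s\in J_t}$. It therefore vanishes as soon as one of its principal $d\times d$ submatrices does. Now $D_{\{1,\dots,d\}}=0$, and consecutive intervals $J_t$ share $d$ elements, so all blocks vanish.

For the last claim use \eqref{rows} with $r=t+n$. The only $s\in J_t$ with $|r-s|>d$ is $s=t+2$, and $A_{t+n,t+2}=A_{t,t+2}=B_{t,t+2}$. Hence
\[
\alpha_t=\sum_{s\in J_t}D_{t+n,s}u^t_s=(B_{t,t+2}-B_{t+n,t+2})\,u^t_{t+2},
\]
and it remains to compare with \eqref{delta}.
\end{proof}

We can now prove the first main theorem, \cite[Theorem 4.8]{H}.

\begin{theorem}\label{thm:sdp}
Let $\mathcal F_\uu$ consist of the positive semi-definite symmetric bilinear forms $B$ on $\mathcal L_\uu^*$ such that
\begin{align}
B(\ee_t,\ee_s)&=B(\mathfrak M^*\ee_t,\mathfrak M^*\ee_s),&&t,s=1,\dots,n-3,\label{lmi1}\\
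B(\ee_t,\ee_s)&=B(\mathfrak M^*\ee_t,\ee_s),&&1\leq t<s\leq n,\ \ 3\leq s-t\leq n-3,\label{lmi2}\\
B(\ee_t,\ee_{t+2})&\geq B(\mathfrak M^*\ee_t,\ee_{t+2}),&&t=1,\dots,n,\label{lmi3}
\end{align}
and let $\mathcal P_\uu\subset\mathcal F_\uu$ consist of those with equality throughout \eqref{lmi3}. Then $\Lambda$ is injective, and it maps $F_\uu$ onto $\mathcal F_\uu$ and $P_\uu$ onto $\mathcal P_\uu$. On $\mathcal F_\uu\setminus\mathcal P_\uu$ all inequalities \eqref{lmi3} are strict, and all matrices in $F_\uu\setminus P_\uu$ are exceptional.
\end{theorem}

\begin{proof}
Relation \eqref{band} implies \eqref{lmi1} and \eqref{lmi2}, because both sides of each equation are the same entry of $A$. Conversely, let $B$ satisfy \eqref{lmi1} and \eqref{lmi2}. Since $\ee_1,\dots,\ee_d$ is a basis, \eqref{lmi1} gives $B_{t+n,s+n}=B_{ts}$ for all $t,s$. Let $1\leq t\leq s\leq n$. Up to such shifts, the positions in the band \eqref{band} which reduce to $(t,s)$ modulo $n$ are $(t,s)$, if $s-t\leq n-3$, and $(t+n,s)$, if $s-t\geq3$. At least one of them is present, and if both are, then $B$ has the same value there by \eqref{lmi2}. Thus exactly one $A\in\mathcal S^n$ satisfies \eqref{band}. By Lemma \ref{lem:band}, $\Lambda$ is a bijection from $\mathcal A_\uu$ onto the solution space of \eqref{lmi1}, \eqref{lmi2}.

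Let $B=\Lambda(A)$. By \eqref{band}, $A_{I_j}$ is the Gram matrix of $B$ on the spanning family $(\ee_s)_{s\in J_j}$. Hence for every $j$
\begin{equation}\label{gram}
A_{I_j}\succeq0\ \Longleftrightarrow\ B\succeq0,\qquad\text{and}\qquad\rk A_{I_j}=\rk B.
\end{equation}
By Lemma \ref{lem:band} the differences of the two sides in \eqref{lmi3} are the numbers $\delta_j(A)$. The remaining assertions are therefore those of Theorem \ref{thm:cop}.
\end{proof}

\section{Structure of the faces with exceptional elements}

In this section $A\in F_\uu$ is a fixed exceptional matrix. We determine first its zeros and then the whole face. By Theorem \ref{thm:cop} all $\alpha_j,\beta_j,\delta_j$ are positive. Lemma \ref{lem:key} thus gives a sign rule like the one for Sturm sequences:
\begin{equation}\label{sign}
x^TAx<0\ \text{ and }\ x_j=0\quad\Longrightarrow\quad x_{j-1}x_{j+1}<0.
\end{equation}

\begin{lemma}\label{lem:invertible}
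The matrix $A$ is invertible.
\end{lemma}

\begin{proof}
Suppose $Az=0$ with $z\neq0$. By \eqref{two_term} we have $\alpha_jz_j+\beta_jz_{j+1}=0$ for all $j$, so the entries of $z$ are non-zero and alternate in sign. Choose $y$ with $y^TAy<0$, let $t=\min_iy_i/z_i$ be attained at $i=j$, and put $x=y-tz$. Then $x^TAx<0$, $x_j=0$, and $x_i/z_i\geq0$ for all $i$. Since $z_{j-1}z_{j+1}>0$, we get $x_{j-1}x_{j+1}\geq0$, contrary to \eqref{sign}.
\end{proof}

Let $v^1,\dots,v^n$ be the columns of $V=A^{-1}$. Let $K_j\subset\R^n$ be the kernel of $A_{I_j}$, its vectors being extended by zeros. The vector $Ax$ vanishes on $I_j$ exactly when $x$ is a combination of $v^j$ and $v^{j+1}$. Imposing $x_j=x_{j+1}=0$, we find
\begin{equation}\label{nullity}
K_j=\{av^j+bv^{j+1}\mid(a,b)^T\in\ker V_{\{j,j+1\}}\}.
\end{equation}
This holds for any invertible matrix and is an instance of the nullity theorem \cite{Gustafson}. Since $u^j=\alpha_jv^j+\beta_jv^{j+1}$ lies in $K_j$, the block $V_{\{j,j+1\}}$ annihilates $(\alpha_j,\beta_j)^T$, that is,
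\begin{equation}\label{chain}
\alpha_j^2V_{jj}=-\alpha_j\beta_jV_{j,j+1}=\beta_j^2V_{j+1,j+1}\qquad\forall\,j.
\end{equation}
There are hence just two cases.
\begin{itemize}
\item[(i)] All $V_{jj}$ and $V_{j,j+1}$ are non-zero, and $K_j=\R u^j$ for all $j$.
\item[(ii)] All $V_{jj}$ and $V_{j,j+1}$ vanish, and $K_j=\spa\{v^j,v^{j+1}\}$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:zeros}
In case (i) the zeros of $A$ are the positive multiples of the $u^j$. In case (ii) each $v^j$ is nonnegative with support $I'_j$, and the zeros of $A$ are the non-zero vectors $av^j+bv^{j+1}$ with $a,b\geq0$, $j=1,\dots,n$.
\end{lemma}

\begin{proof}
Every zero $x$ has a vanishing entry, since a minimizer in the interior of $\R^n_+$ would force $A\succeq0$. If $x_i=0$, then $x_{i-1}x_{i+1}=0$ by Lemma \ref{lem:key}, so $x$ is supported in $I_{i-1}$ or in $I_i$. The corresponding blocks of $A$ are positive semi-definite, and therefore
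\begin{equation}\label{which}
x_i=0\quad\Longrightarrow\quad x\in K_{i-1}\cup K_i.
\end{equation}
Thus the zeros are exactly the non-zero elements of the cones $K_j\cap\R^n_+$. This settles case (i).

In case (ii) the cone $K_j\cap\R^n_+$ contains a neighbourhood of $u^j$ in the plane $K_j$, so it has two extreme rays. A generator $x$ of such a ray vanishes somewhere on $I_j$. Let $i\in I_j$ be any index with $x_i=0$. By \eqref{which}, $x\in K_j\cap K_k$ for some $k\in\{i-1,i\}$, and $k\neq j$. As $v^1,\dots,v^n$ is a basis, either $k=i=j-1$ and $x\in\R v^j$, or $k=j+1$, $i=j+2$ and $x\in\R v^{j+1}$. Each alternative accounts for one of the two rays. The cone contains $\alpha_jv^j+\beta_jv^{j+1}$, so it is generated by $v^j$ and $v^{j+1}$ themselves. We have also seen that $j-1$ is the only index in $I_j$ at which $v^j$ vanishes.
\end{proof}

The next lemma takes the place of the spectral analysis of the monodromy.

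\begin{lemma}\label{lem:rigid}
For every $X\in\mathcal A_\uu$ there exists $\tau\in\R$ such that $(X-\tau A)u^j=0$ for all $j$.
\end{lemma}

\begin{proof}
Put $\tau=\min_j\delta_j(X)/\delta_j(A)$ and $Y=X-\tau A$. Then all $\delta_j(Y)$ are nonnegative, and after a circular shift of the indices we may assume $\delta_n(Y)=0$. By \eqref{delta} each vector $Yu^k$ is nonnegative and supported in $\{k,k+1\}$. Considering $z^TYu^k$, we see that
\begin{equation}\label{kill}
Yz=0\ \text{ and }\ z_kz_{k+1}>0\quad\Longrightarrow\quad Yu^k=0.
\end{equation}
If $Yu^k=0$ for one $k$, then \eqref{kill} with $z=u^k$ gives $Yu^{k+2}=Yu^{k+3}=0$, and by repetition $Yu^j=0$ for all $j$. So it suffices to find one such $k$.

Let $p=u^{n-1}$ and $q=u^n$. We may assume $Yp\neq0$. Since $\delta_n(Y)=0$, both $Yp$ and $Yq$ are supported in $\{n\}$. Hence $Yz=0$ for some $z=q-\rho p$, $\rho\in\R$. Put $r_i=q_i/p_i\in[0,\infty]$ for $i=1,\dots,4$. Then $z_i$ has the sign of $r_i-\rho$, and $r_1=0$, while $r_2$ and $r_3$ are positive and finite.

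For $i=2,3$ the vector $x=q-r_ip$ satisfies $x_i=0$ and $x^TAx=-2r_i\,p^TAq<0$. By \eqref{sign}, $r_i$ lies strictly between $r_{i-1}$ and $r_{i+1}$. Therefore $r_1<r_2<r_3<r_4$. If $\rho>r_2$, then $z_1,z_2<0$, and otherwise $z_3,z_4>0$. In both cases \eqref{kill} applies.
\end{proof}

We arrive at the second main theorem, which contains \cite[Theorem 5.12]{H}.

\begin{theorem}\label{thm:structure}
Let $A\in F_\uu$ be exceptional, and let $B=\Lambda(A)$. In case (i) the following holds:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i.a)] $A$ has minimal circulant zero support set, and its minimal zeros are the positive multiples of $u^1,\dots,u^n$;
\item[(i.b)] $B$ is positive definite, and every $A_{I_j}$ has corank 1;
\item[(i.c)] for even $n$ we have $F_\uu\simeq\R^2_+$, and $A$ is the sum of an exceptional matrix with non-minimal circulant zero support set and a positive semi-definite matrix of rank 1;
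\item[(i.d)] for odd $n$ the matrix $A$ is extremal.
\end{itemize}
In case (ii) the following holds:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(ii.a)] $A$ has non-minimal circulant zero support set, and its minimal zeros are the positive multiples of the columns of $A^{-1}$; their supports are $I'_1,\dots,I'_n$, of which $I_j$ contains exactly $I'_j$ and $I'_{j+1}$;
\item[(ii.b)] $B$ has corank 1, and every $A_{I_j}$ has corank 2;
\item[(ii.c)] every non-minimal zero is a sum of two minimal zeros, and its support is one of the sets $I_j$;
\item[(ii.d)] $A$ is extremal.
\end{itemize}
In both cases $F_\uu=\R_+A$ if $n$ is odd.
\end{theorem}

\begin{proof}
Assertions (i.a), (ii.a), (ii.c) follow from Lemma \ref{lem:zeros}. Assertions (i.b), (ii.b) follow from the dimension of $K_j$ and \eqref{gram}.

Let $W$ be the orthogonal complement of $\spa\{u^1,\dots,u^n\}$. By \eqref{two_term}, $Az\in W$ if and only if $z_{j+1}=-(\alpha_j/\beta_j)z_j$ for all $j$. Since $A$ is invertible, $\dim W\leq1$, with equality if and only if $n$ is even and $\prod_j\alpha_j=\prod_j\beta_j$. In case (i) these products are equal, as we see by multiplying \eqref{chain} over all $j$. So $W=\{0\}$ for odd $n$, and $W\neq\{0\}$ in case (i) for even $n$.

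By Lemma \ref{lem:rigid} every element of $F_\uu$ is the sum of a multiple of $A$ and a symmetric matrix with range in $W$. If $W=\{0\}$, then the face $F_\uu$ equals $\R_+A$, and $A$ is extremal. This proves (i.d), the last assertion, and (ii.d) when $W=\{0\}$.

Let now $W=\R w$ with $w\neq0$. The elements of $F_\uu$ have the form $\tau A+\mu ww^T$, where $\tau\geq0$ because $\delta_j(ww^T)=0$. Let $\lambda\geq0$ be the largest number such that $A_0=A-\lambda ww^T\in F_\uu$. It exists because $F_\uu$ is closed and its elements have nonnegative diagonal. Then
\[
F_\uu=\R_+A_0+\R_+ww^T,
\]
so $A_0$ is extremal. It is exceptional because $\delta_j(A_0)=\delta_j(A)>0$.

By Theorem \ref{thm:cop} we have $\lambda>0$ if and only if $A_{I_j}-\varepsilon w_{I_j}w_{I_j}^T\succeq0$ for all $j$ and some $\varepsilon>0$. This means that $w$ is orthogonal to all kernels $K_j$ (compare \cite[Lemma 4.3]{H14}). It is so in case (i), where $K_j=\R u^j$. It is not so in case (ii), where the $K_j$ span $\R^n$. Hence $A=A_0$ in case (ii), which proves (ii.d). In case (i) we get $A=A_0+\lambda ww^T$ with $\lambda>0$. No further positive multiple of $ww^T$ can be subtracted from $A_0$ within $F_\uu$, so the same criterion, applied to $A_0$, places $A_0$ in case (ii). This proves (i.c).
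\end{proof}

The face $F_\uu$ is exposed by the matrix $\sum_ju^j(u^j)^T$. For odd $n$ every exceptional $A\in F_\uu$ therefore generates an exposed ray of $\mathcal C^n$. For one circulant matrix of each odd order this was shown in the proof of \cite[Theorem 3]{KT}.

\section{Submanifolds formed by the two types}\label{sec:manifolds}

In this section we let $\uu$ vary. With the entries of $A^{-1}$ as coordinates, the codimensions found in \cite[Theorems 6.1 and 6.3]{H} can be obtained without computing gradients.

\begin{theorem}\label{thm:manifolds}
Let $\hat A\in F_{\hat\uu}$ be exceptional. Put $c=1$ if $\hat A$ is of the minimal type and $c=2$ otherwise. A matrix $A\in\mathcal S^n$ sufficiently close to $\hat A$ is an exceptional copositive matrix of the same type, for some collection $\uu$, if and only if all $A_{I_j}$ have corank $c$. Near $\hat A$ these matrices form an algebraic submanifold of $\mathcal S^n$ of codimension $cn$.
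\end{theorem}

\begin{proof}
The corank condition is necessary by Theorem \ref{thm:structure}. Sufficiency follows by continuity, as in \cite{H}. If $A_{I_j}$ is close to $\hat A_{I_j}$ and has the same corank, then it is positive semi-definite, and its kernel contains a positive vector close to $\hat u^j_{I_j}$. So $A\in\mathcal A_\uu$ for a collection $\uu$ close to $\hat\uu$, and the $\delta_j$ remain positive. Now apply Theorems \ref{thm:cop} and \ref{thm:structure}.

Near $\hat A$ the corank condition amounts to the vanishing of minors, so it is algebraic. By Lemma \ref{lem:invertible} the entries of $V=A^{-1}$ are local coordinates, and by \eqref{nullity} the blocks $A_{I_j}$ and $V_{\{j,j+1\}}$ have the same corank. For $c=2$ the condition says that the $2n$ coordinates $V_{jj},V_{j,j+1}$ vanish. For $c=1$ these coordinates are non-zero, and the condition $V_{j,j+1}^2=V_{jj}V_{j+1,j+1}$ expresses the $n$ coordinates $V_{j,j+1}$ as smooth functions of the diagonal ones.
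\end{proof}

\section{Existence of both types}\label{sec:examples}

In this section we verify the explicit circulant examples of \cite[Section 7.2]{H}. Let $L$ be the adjacency matrix of the $n$-cycle.

\begin{theorem}\label{thm:examples}
Let $N\in\{n,n+1\}$, $\varphi=\pi/N$, $a=2\cos\varphi$, $b=2\cos3\varphi$, and $A=(L-a\,\Id)(L-b\,\Id)$. Then $A$ is an exceptional element of some face $F_\uu$. For $N=n$ it is of the non-minimal type and extremal. For $N=n+1$ it is of the minimal type, and it is extremal if and only if $n$ is odd.
\end{theorem}

\begin{proof}
Consider the real sequences with $f_{t+N}=-f_t$, with coordinates $f_0,\dots,f_{N-1}$, and on them the symmetric operator $(\tilde Lf)_t=f_{t-1}+f_{t+1}$. Its eigenvalues are $2\cos k\varphi$ for odd $k$ with $1\leq k\leq N$, and the eigenspaces are spanned by $\cos kt\varphi$ and $\sin kt\varphi$. Hence $\tilde A=(\tilde L-a\,\Id)(\tilde L-b\,\Id)$ is positive semi-definite. Its kernel contains the sequences
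\[
f^m_t=\sin(t\varphi)\,\sin((t-1)\varphi)\,\sin((t-m)\varphi),
\]
which involve only $k=1$ and $k=3$. The matrices $A$ and $\tilde A$ have the same principal submatrix on $I_n=\{2,\dots,n-1\}$. Thus $A_{I_n}\succeq0$, and its kernel is given by the elements of $\ker\tilde A$ whose other coordinates vanish.

For $N=n$ the sequences $f^0$ and $f^1$ are two independent such elements, both positive on $I_n$. For $N=n+1$ such an element vanishes at $t=-1,0,1$ and solves a recurrence of order 4. It is therefore unique up to a factor, and it is given by $f^{-1}$, which is positive on $I_n$.

In either case let $u^n$ be a positive kernel vector of $A_{I_n}$, extended by zeros, and let $\uu$ consist of its circular shifts. Since $A$ is circulant, $A\in\mathcal A_\uu$, all $A_{I_j}$ are positive semi-definite, and all $\delta_j$ are equal. Summing the entries of $Au^n$, as in \cite{KT}, we get $\alpha_n+\beta_n=(2-a)(2-b)\sum_iu^n_i>0$. So the $\delta_j$ are positive, and Theorems \ref{thm:cop} and \ref{thm:structure} complete the proof.
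\end{proof}

For $N=n=5$ this is the Horn matrix.

\section{Conclusions}

Both the semi-definite description of $F_\uu$ and the structure of its exceptional elements follow from the behaviour of the quadratic form on the coordinate hyperplanes. The periodic system is needed only to state the description.

Theorem \ref{thm:structure} answers the first two of the four questions at the end of \cite{H} in the negative. In odd order there are no non-extremal matrices of the minimal type, and the minimal zero supports of a matrix of the non-minimal type are always $I'_1,\dots,I'_n$. We have not treated the other two questions, which concern the boundary and the global topology of the submanifolds in Theorem \ref{thm:manifolds}. Nor have we revisited the parametrizations of special faces and of the matrices of order 6 in \cite[Sections 7 and 8]{H}.

\end{document}
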